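\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[T1]{fontenc}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{innerAssumption}{Assumption}
\newenvironment{Assumption}[1]
{\renewcommand\theinnerAssumption{#1}\innerAssumption}{\endinnerAssumption}
\def\E{\mathbb E}\def\P{\mathbb P}\def\Q{\mathbb Q}\def\R{\mathbb R}\def\N{\mathbb N}
\def\Pc{\mathcal P}\def\Wc{\mathcal W}\def\Lc{\mathcal L}\def\Dc{\mathcal D}
\def\Rc{\mathcal R}\def\Fc{\mathcal F}\def\Hc{\mathcal H}\def\eps{\varepsilon}
\def\la{\langle}\def\ra{\rangle}
\allowdisplaybreaks

\begin{document}

\title{Master Bellman equation in the Wasserstein space:\\
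Comparison beyond Lipschitz coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove comparison and uniqueness for Crandall--Lions viscosity solutions of the Master Bellman equation of mean field control, with coefficients that need not be Lipschitz. There is no common noise, the control set is compact, and the data are continuous, with linear growth for the dynamics and quadratic growth for the rewards. Two cases are treated. In the first, the state equation has pathwise uniqueness for relaxed controls, and the diffusion coefficient satisfies a local H\"older condition at certain points where it vanishes for every control. This covers Osgood drifts, monotone drifts, and square-root diffusions whose drift is positive at the origin. In the second, the dynamics are bounded, the diffusion is uniformly elliptic and independent of the law, and the drift is Lipschitz in the law for a weighted total variation norm; continuity in time, state and control is then enough. Subsolutions are upper semicontinuous, supersolutions are continuous, and neither is subject to a growth condition. Osgood's condition on the drift is shown to be sharp.
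\end{abstract}

\section{Introduction}

The purpose of this paper is to establish a comparison principle, without Lipschitz assumptions, for the equation
\begin{equation}\label{HJB}
\begin{cases}
\displaystyle\partial_tu+\int_{\R^d}\sup_{a\in A}\Big\{f+b\cdot\partial_\mu u(x)+\tfrac12\textup{tr}\big[\sigma\sigma^\top\partial_x\partial_\mu u(x)\big]\Big\}\mu(dx)=0,&t<T,\\[2mm]
\displaystyle u(T,\mu)=\bar g(\mu):=\int_{\R^d}g(x,\mu)\,\mu(dx),
\end{cases}
\end{equation}
on $[0,T]\times\Pc_2(\R^d)$, where $b,\sigma,f$ are evaluated at $(t,x,\mu,a)$. It is the dynamic programming equation for the control of the McKean--Vlasov diffusion
\begin{equation}\label{SDE}
dX_t=b(t,X_t,\P_{X_t},\alpha_t)\,dt+\sigma(t,X_t,\P_{X_t},\alpha_t)\,dB_t
\end{equation}
with running reward $f$ and terminal reward $g$.

Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite[Theorem 5.1]{CGKPR} gave a comparison theorem for bounded continuous viscosity solutions of \eqref{HJB} in the sense of Crandall and Lions. Their data are bounded, Lipschitz in $(x,\mu)$ and H\"older in $t$, and their $\sigma$ is independent of $\mu$ and of class $C^{1,2}$. Cheung, Tai and Qiu \cite{CTQ} added a common noise. They pointed out that some estimates of \cite{CGKPR} need Lipschitz continuity for $\Wc_1$, and they used a stronger notion of supersolution, with test functions on $\Pc_2(\R^d\times A)$. Their approach is carried further in \cite{BCEQTZ}. Doubling of variables in weak metrics is used in \cite{SY,DS,DJS,BEZ,BEHZ1,BEHZ2}, under regularity or structural conditions on the Hamiltonian. Zhou, Touzi and Zhang \cite{ZTZ} treat general Lipschitz coefficients with a different notion of solution, posed on a space of processes. Unbounded solutions are studied by Bertucci and Lions \cite{BL}. To our knowledge, all the comparison results that apply to \eqref{HJB} with a controlled diffusion ask $b$ and $\sigma$ to be at least Lipschitz.

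We show that this regularity can largely be replaced by well-posedness of \eqref{SDE}. Let $A$ be compact and the data continuous, with linear growth for $b,\sigma$ and quadratic growth for $f,g$. Theorem \ref{T:Comp} compares any upper semicontinuous subsolution with any continuous supersolution, whatever their growth, in each of the following cases.
\begin{enumerate}[1)]
\item \emph{Degenerate case.} Equation \eqref{SDE} has pathwise uniqueness for relaxed controls, and Assumption \ref{B} holds. That assumption only concerns the points where the whole matrix $\sigma$ vanishes for every control. It holds if there are no such points, or if $\sigma$ is Lipschitz in $x$ and H\"older in $(t,\mu)$. Examples include log-Lipschitz interactions, continuous monotone drifts, and controlled Cox--Ingersoll--Ross dynamics with positive drift at the origin.
\item \emph{Elliptic case.} The coefficients $b,\sigma$ are bounded, $\sigma=\sigma(t,x,a)$ is uniformly elliptic, and $b$ is Lipschitz in $\mu$ for a weighted total variation norm. No modulus of continuity in $(t,x,a)$ is prescribed, and the supersolution may be lower semicontinuous.
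\end{enumerate}
In both cases the relaxed value function is the unique continuous solution. The notion of supersolution is not strengthened, and case 1) contains \cite[Theorem 5.1]{CGKPR} as stated there. For $\sigma$ Lipschitz in $(x,\mu)$ and H\"older in $t$, we also find exactly which concave moduli of continuity of the drift guarantee uniqueness: they are the Osgood moduli (Proposition \ref{P:Sharp}). We do not treat common noise. We also do not know whether Assumption \ref{B} can be removed; it excludes for instance $\sigma=\sqrt{|x|}$ with $b=a\in[-1,1]$.

The proof uses neither doubling of variables nor particle approximations. It rests on sub- and superoptimality principles, in the tradition of \cite{LS,Sw}. We obtain them by the proximal aiming method \cite{KS,CLSW}; see \cite{Av,BF} for viability theory on Wasserstein spaces in the first-order case. For a supersolution this only reaches continuous feedback controls, whereas an open-loop control can treat differently two particles at the same position. The main step, Theorem \ref{T:Split}, extends superoptimality to feedbacks that depend on a finite label. Away from atoms, Lyapunov's convexity theorem turns the label into a function of the position, as in the purification of \cite{DWW}. A perturbation of the test function removes the atoms on which noise can act. The remaining atoms are split by a rank-based feedback, and Lemma \ref{L:Conc} shows that they do not form again. We then conclude by approximation with step controls, as in \cite{Kr} and in Step II of the proof of \cite[Theorem 5.1]{CGKPR}.

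Section \ref{S:Pb} presents the control problem and the assumptions, and Section \ref{S:HJB} the notion of solution. Section \ref{S:Via} contains a variational principle and a viability theorem. Labels are treated in Section \ref{S:Split}. Comparison, uniqueness and sharpness are proved in Section \ref{S:Comp}. The approximation by step controls is in Appendix \ref{S:App}.

\section{Mean field optimal control problem}\label{S:Pb}

\paragraph{Wasserstein spaces with labels.}
For a finite set $I$, let $E_I=\R^d\times I$, with points $z=(x,i)$ and distance $|x-x'|+1_{i\ne i'}$. When $I$ is a singleton, $E_I=\R^d$. The space $\Pc_2(E_I)$ carries the distance $\Wc_2$. We write $\la\phi,\pi\ra=\int\phi\,d\pi$, $\bar\pi$ for the marginal of $\pi$ on $\R^d$, and $\|\mu\|_2^2=\la|x|^2,\mu\ra$. Let $\Dc_I$ be the space of functions $\phi$ on $E_I$ that are $C^2$ in $x$ and satisfy
\[
\|\phi\|:=\max_i\Big(|\phi(0,i)|+|\partial_x\phi(0,i)|+\sup_x|\partial^2_{xx}\phi(x,i)|\Big)<\infty .
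\]
For $R\ge1$ put $\chi_R(x)=(1+|x|^2)^2/(R^2+|x|^2)$. Uniformly in $R$,
\[
(1+|x|)|\partial_x\chi_R|+(1+|x|^2)|\partial^2_{xx}\chi_R|\le C\chi_R\le C(1+|x|^2).
\]
Moreover $\chi_R\downarrow0$ as $R\to\infty$, and $\chi_R\ge|x|^2/2$ for $|x|\ge R$. Hence a subset of $\Pc_2(E_I)$ is relatively compact if and only if $\la\chi_R,\cdot\ra\to0$ uniformly on it.

\paragraph{State equation.}
Fix $T>0$ and a compact metric space $A$. The functions $b,\sigma,f$ are defined on $[0,T]\times\R^d\times\Pc_2(\R^d)\times A$, with values in $\R^d$, $\R^{d\times d'}$, $\R$. The real function $g$ is defined on $\R^d\times\Pc_2(\R^d)$. The following assumption is in force throughout.

\begin{Assumption}{(A)}\label{A}
The functions $b,\sigma,f,g$ are continuous and, for some $K$,
\[
|b|+|\sigma|\le K(1+|x|+\|\mu\|_2),\qquad |f|+|g|\le K(1+|x|^2+\|\mu\|_2^2).
\]
\end{Assumption}

Set $\Lc^a_{t,\mu}\phi=b\cdot\partial_x\phi+\frac12\textup{tr}[\sigma\sigma^\top\partial^2_{xx}\phi]$, with coefficients evaluated at $(t,x,\mu,a)$. Then
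\begin{equation}\label{Lbound}
|\Lc^a_{t,\mu}\phi|\le C\|\phi\|(1+|x|^2+\|\mu\|_2^2),\qquad
|\Lc^a_{t,\mu}\chi_R|\le C(1+\|\mu\|_2^2)\chi_R .
\end{equation}

\begin{Definition}
A \emph{trajectory} on $E_I$ over $[t_0,t_1]$ is a family $m_t(dz,da)=\pi_t(dz)\kappa_t(z;da)$, where $t\mapsto\pi_t\in\Pc_2(E_I)$ is continuous and $\kappa$ is a Borel probability kernel, such that
\begin{equation}\label{FP}
\la\phi,\pi_t\ra=\la\phi,\pi_{t_0}\ra+\int_{t_0}^t\!\int\Lc^a_{s,\bar\pi_s}\phi\,dm_s\,ds,\qquad\phi\in\Dc_I,\ t\in[t_0,t_1].
\end{equation}
Its running reward is $\Rc(m)=\int_{t_0}^{t_1}\!\int f(t,x,\bar\pi_t,a)\,dm_t\,dt$. A \emph{feedback} on $E_I$ is a continuous map $\kappa\colon[0,T]\times E_I\times\Pc_2(E_I)\to\Pc(A)$. The trajectory \emph{follows} $\kappa$ if $\kappa_t=\kappa(t,\cdot,\pi_t)$ almost everywhere for $dt\,\pi_t(dz)$.
\end{Definition}

Forgetting the label turns a trajectory on $E_I$ into a trajectory on $\R^d$.

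The superposition principle \cite[Theorem 2.5]{Tr} states that a weakly continuous probability solution of a linear Fokker--Planck equation, whose Borel coefficients are integrable for that solution, is the flow of marginals of a solution of the martingale problem. Applied to each label, it gives a \emph{realization} of any trajectory. This is a process $Z_t=(X_t,\iota)$ with laws $\pi_t$, where $X$ is a continuous semimartingale with drift $\int b\,\kappa_t(Z_t;da)$ and quadratic variation density $\int\sigma\sigma^\top\kappa_t(Z_t;da)$. By disintegration at time $t_0$, we may add to the initial $\sigma$-field $\Fc_{t_0}$ random variables with any prescribed joint law with $Z_{t_0}$. They are taken conditionally independent of the path given $Z_{t_0}$.

\begin{Lemma}\label{L:Cpt}
For trajectories with $\|\bar\pi_{t_0}\|_2\le M$, there is $C=C(M,K,T,d)$ such that
\begin{gather*}
\|\bar\pi_t\|_2\le C,\qquad\la\chi_R,\pi_t\ra\le C\la\chi_R,\pi_{t_0}\ra,\\
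\E\big[|X_t-X_s|^2\,\big|\,\Fc_{t_0}\big]\le C(1+|X_{t_0}|^2)|t-s| .
\end{gather*}
A sequence of trajectories $m^n$ whose time intervals and initial laws converge has a subsequence converging to a trajectory, in the following sense. The curves $\pi^n$, extended by constants, converge uniformly. Moreover $\iint F(t,z,\pi^n_t,a)\,dm^n_t\,dt$ converges to the corresponding integral for every continuous $F$ with $|F|\le C(1+|x|^2+\|\bar\pi\|_2^2)$.
\end{Lemma}
\begin{proof}
The first two bounds follow from \eqref{Lbound}, \eqref{FP} and Gronwall's lemma. The third is the usual estimate under linear growth. The curves are therefore equicontinuous with values in a compact set, and a subsequence converges uniformly. Along a further subsequence $m^n_t\,dt$ converges weakly. Uniform integrability of $|x|^2$ gives the convergence of the integrals of $F$, so \eqref{FP} passes to the limit.
\end{proof}

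\paragraph{Further assumptions.}
A point $(t_0,x_0,\mu_0)$ with $t_0<T$ is \emph{critical} if $\sigma(t_0,x_0,\mu_0,a)=0$ for all $a$ and $b(t_0,x_0,\mu_0,\cdot)$ is not constant. A closed set $N\subset[0,T]\times\R^d\times\Pc_2(\R^d)$ is \emph{negligible} if, along every trajectory on $\R^d$ with marginals $\mu_t$, one has $\mu_t(\{x:(t,x,\mu_t)\in N\})=0$ for a.e.\ $t$.

\begin{Assumption}{(B)}\label{B}
There is a negligible set $N$, possibly empty, with the following property. For each critical point $(t_0,x_0,\mu_0)\notin N$ there are $K'$ and $\beta,\gamma\in(0,1]$ with $\gamma(1+\beta)>1$ such that, near that point and for all $a$,
\begin{align*}
|\sigma(t,x,\mu,a)-\sigma(t,x_0,\mu,a)|&\le K'|x-x_0|^\gamma,\\
|\sigma(t,x_0,\mu,a)|&\le K'\big(|t-t_0|^{1/2}+\Wc_2(\mu,\mu_0)\big)^\beta .
\end{align*}
\end{Assumption}

The \emph{doubled system} consists of two copies of \eqref{SDE} with the same noise and the same control. Its state is $(x,y)\in\R^{2d}$. At a law with marginals $\mu,\nu$, its coefficients are
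\[
\begin{pmatrix}b(t,x,\mu,a)\\ b(t,y,\nu,a)\end{pmatrix}\in\R^{2d},\qquad
\begin{pmatrix}\sigma(t,x,\mu,a)\\ \sigma(t,y,\nu,a)\end{pmatrix}\in\R^{2d\times d'} .
\]
By pathwise uniqueness for relaxed controls we mean the next property.

\begin{Assumption}{(C)}\label{C}
If the initial law of a trajectory of the doubled system is carried by $\{x=y\}$, then so is its law at all later times.
\end{Assumption}

The last assumption is an alternative to \ref{B} and \ref{C}. Let $\|\mu-\nu\|_*=\int(1+|x|)\,d|\mu-\nu|$. This norm dominates both total variation and $\Wc_1$.

\begin{Assumption}{(D)}\label{D}
The functions $b,\sigma$ are bounded, $\sigma$ does not depend on $\mu$, $\sigma\sigma^\top\ge K^{-1}\textup{Id}$, and $|b(t,x,\mu,a)-b(t,x,\nu,a)|\le K\|\mu-\nu\|_*$.
\end{Assumption}

Under \ref{D} there are no critical points, so \ref{B} holds with $N=\emptyset$.

A \emph{modulus} is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes exactly at $0$. It is \emph{Osgood} if $\int_0^1dr/\omega(r)=\infty$. In the next statement, $b,\sigma$ are evaluated at $(t,x,\mu,a)$, and $b',\sigma'$ denote their values at $(t,y,\nu,a)$.

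\begin{Proposition}\label{P:Ex}
Assumption \ref{C} holds under either of the following conditions, where $\omega$ is an Osgood modulus:
\begin{enumerate}[\upshape(i)]
\item $2(x-y)\cdot(b-b')+|\sigma-\sigma'|^2\le\omega(|x-y|^2)+\omega(\Wc_2(\mu,\nu)^2)$;
\item $|b-b'|\le\omega(|x-y|)+\omega(\Wc_1(\mu,\nu))$, and $\sigma=\textup{diag}(\sigma_k(t,x_k,a))_{k\le d}$ with $|\sigma_k-\sigma_k'|^2\le K|x_k-y_k|$.
\end{enumerate}
Moreover, $\{x_1=0\}$ is negligible if $(\sigma\sigma^\top)_{11}\le K|x_1|$ and the first component of $b$ is positive whenever $x_1=0$.
\end{Proposition}
\begin{proof}
Let $\varpi_t$ be the laws of a trajectory of the doubled system started on the diagonal. Under (i), \eqref{FP} and Jensen's inequality show that $e(t)=\la|x-y|^2,\varpi_t\ra$ satisfies $e(t)\le2\int_{t_0}^t\omega(e(s))ds$. Osgood's lemma gives $e=0$.

The other claims use the functions of Yamada and Watanabe \cite{YW}. Take an even $C^1$ function $k_\eps\colon\R\to[0,1]$, equal to $1$ near $0$, supported in $[-\eps,\eps]$, with $|rk_\eps'(r)|\le\eps$. Under (ii), use $\phi=\sum_k\int_0^{|x_k-y_k|}(1-k_\eps)$ in \eqref{FP} and let $\eps\to0$. Then $e(t)=\la|x-y|,\varpi_t\ra$ satisfies $e(t)\le2\sqrt d\int_{t_0}^t\omega(e(s))ds$, so $e=0$. For the last claim, $\phi=\int_0^{x_1}k_\eps$ shows in the limit that the first component of $b$ has zero integral over $\{x_1=0\}$ for $m_t\,dt$.
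\end{proof}

\begin{Remark}\label{R:Ex}
Assumptions (A), (B), (C) of \cite{CGKPR} imply our \ref{A}, our \ref{B} with $N=\emptyset$ and $\gamma=1$, and our \ref{C}. Their smoothness assumption (D) is not needed. The following non-Lipschitz dynamics also satisfy \ref{A}, \ref{B}, \ref{C}.
\begin{itemize}
\item $b=a-x/|x|^{1/2}+\int k(x-y)\mu(dy)$, with $A\subset\R^d$ and $k$ bounded and log-Lipschitz, together with any continuous $\sigma$ that is Lipschitz in $(x,\mu)$ and H\"older in $t$, uniformly in $a$.
\item $d=1$, $b=a_1+\int|y|\mu(dy)-x$ and $\sigma=a_2\sqrt{|x|}$, with $A\subset(0,\infty)^2$. Here $N=\{x=0\}$.
\end{itemize}
\end{Remark}

\paragraph{Value function and dynamic programming.}
The relaxed value function is
\[
v(t,\mu)=\sup\big\{\Rc(m)+\bar g(\mu_T)\big\},
\]
where $m$ ranges over the trajectories on $\R^d$ over $[t,T]$ with marginals $\mu_s$ and $\mu_t=\mu$. Such trajectories exist, by Corollary \ref{C:Via}-1) below. By Lemma \ref{L:Cpt}, the supremum is attained, and $v$ is locally bounded, upper semicontinuous, and continuous at each point $(T,\mu)$. Trajectories can be restricted and concatenated. Hence every trajectory over $[t_0,t_1]$ satisfies
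\begin{equation}\label{DPP}
v(t_0,\mu_{t_0})\ge\Rc(m)+v(t_1,\mu_{t_1}),
\end{equation}
with equality for the initial part of an optimal one.

\section{Master Bellman equation}\label{S:HJB}

\paragraph{Test functions.}
A \emph{test function} on $[0,T]\times\Pc_2(E_I)$ has the form
\[
\varphi(t,\pi)=\Phi(t,\la\psi_1,\pi\ra,\dots,\la\psi_k,\pi\ra),\qquad\Phi\in C^2(\R^{1+k}),\quad\psi_j\in\Dc_I .
\]
We put $\delta\varphi(t,\pi)=\sum_{j=1}^k\partial_j\Phi\,\psi_j\in\Dc_I$. On $\R^d$, the $L$-derivative is $\partial_\mu\varphi=\partial_x\delta\varphi$. By \eqref{FP}, along any trajectory,
\begin{equation}\label{Chain}
\frac d{dt}\varphi(t,\pi_t)=\partial_t\varphi(t,\pi_t)+\int\Lc^a_{t,\bar\pi_t}\delta\varphi(t,\pi_t)\,dm_t\quad\text{for a.e. }t.
\end{equation}

Fix a sequence $(\phi_j)$ in $\Dc_I$ with $\sum_j\|\phi_j\|^2\le1$. We take it to consist of positive multiples of the $\chi_R$, $R\in\N$, starting with $\chi_1$, and of the elements of a countable subset of $C_c^2(E_I)$ that is dense for the $C^2_b$ norm. Let
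\[
J_n(t,\pi)=(t,\la\phi_1,\pi\ra,\dots,\la\phi_n,\pi\ra).
\]
Convergence of all these coordinates is equivalent to convergence in $[0,T]\times\Pc_2(E_I)$. Therefore the \emph{cylinders} $\{|J_n-J_n(t_0,\pi_0)|\le r\}$ form a base of closed bounded neighbourhoods of $(t_0,\pi_0)$.

\paragraph{Viscosity solutions.}
\begin{Definition}\label{D:Visc}
An upper semicontinuous function $u\colon[0,T]\times\Pc_2(\R^d)\to\R$ is a \emph{viscosity subsolution} of \eqref{HJB} if $u(T,\cdot)\le\bar g$ and
\[
\partial_t\varphi(t,\mu)+\int\sup_{a\in A}\big\{\Lc^a_{t,\mu}\delta\varphi(t,\mu)+f(t,x,\mu,a)\big\}\mu(dx)\ge0
\]
whenever $\varphi$ is a test function and $u-\varphi$ has a local maximum at $(t,\mu)$ with $t\in[0,T)$. A real-valued lower semicontinuous function is a \emph{viscosity supersolution} if the reverse inequalities hold, with local minima. A \emph{viscosity solution} is both.
\end{Definition}

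\begin{Remark}\label{R:Def}
A bounded sub- or supersolution in the sense of \cite[Definition 3.5]{CGKPR}, which uses global extrema, is one in our sense. Indeed, let $u-\varphi$ have a local maximum equal to $0$. Choose a test function $\zeta$ with values in $[0,1]$, equal to $1$ near that point and supported in a cylinder where $u\le\varphi$. Choose it also with compact support in the variables of $\varphi$. Then $\zeta\varphi+(1-\zeta)\sup u$ touches $u$ from above globally and belongs to the class $C_2^{1,2}$ of \cite{CGKPR}. Minima are treated in the same way.
\end{Remark}

\section{Smooth variational principle and viability}\label{S:Via}

The following principle is of Borwein--Preiss type \cite{BP}. Its perturbation is linear in the measure, so it preserves our class of test functions.

\begin{Lemma}\label{L:VP}
Let $F$ be a real function, lower semicontinuous and bounded below on a nonempty closed set $U\subset[0,T]\times\Pc_2(E_I)$. For every $\eps>0$ there is $\psi\in\Dc_I$, with $\psi\ge0$ and $\|\psi\|\le\eps$, such that $F+\la\psi,\cdot\ra$ attains its minimum on $U$.
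\end{Lemma}
\begin{proof}
Let $c_k=c2^{-k}$, where $c>0$ and $c\sup_R\|\chi_R\|\le\eps$, and let $F_1=F$. Given $F_k$, choose $p_k=(t_k,\pi_k)\in U$ with $F_k(p_k)\le\inf F_k+c_k/k$. Then choose $R_k\ge k$ with $\la\chi_{R_k},\pi_k\ra\le1/k$, and put $F_{k+1}=F_k+c_k\la\chi_{R_k},\cdot\ra$. Thus $\inf F_{k+1}\le\inf F_k+2c_k/k$, and for $l>k$,
\[
c_k\la\chi_{R_k},\pi_l\ra\le F_l(p_l)-\inf F_k\le\sum_{j\ge k}2c_j/j\le4c_k/k .
\]
So $(p_l)$ is relatively compact; let $p\in U$ be a limit point. Put $\psi=\sum_kc_k\chi_{R_k}$. For each $k$, lower semicontinuity gives $F_k(p)\le\lim_l\inf F_l\le\inf(F+\la\psi,\cdot\ra)$. Let $k\to\infty$.
\end{proof}

Let $\kappa$ be a feedback on $E_I$, and let $N\subset[0,T]\times\R^d\times\Pc_2(\R^d)$ be any closed set. A measure $m$ on $E_I\times A$ is \emph{$(\kappa,N)$-admissible} at $(t,\pi)$ if its first marginal is $\pi$ and it agrees with $\pi(dz)\kappa(t,z,\pi;da)$ on $\{(z,a):(t,x,\bar\pi)\notin N\}$.

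\begin{Theorem}\label{T:Via}
Let $W\colon[0,T]\times\Pc_2(E_I)\to\R$ be lower semicontinuous. Suppose that, whenever $\varphi$ is a test function and $W-\varphi$ has a local minimum at $(t,\pi)$ with $t<T$, some $(\kappa,N)$-admissible $m$ satisfies
\[
\partial_t\varphi(t,\pi)+\int\big(\Lc^a_{t,\bar\pi}\delta\varphi(t,\pi)+f(t,x,\bar\pi,a)\big)\,dm\le0 .
\]
Then, for all $t_0<t_1\le T$ and all $\pi_0$, there is a trajectory $m$ over $[t_0,t_1]$ starting from $\pi_0$, which is $(\kappa,N)$-admissible at a.e.\ time and satisfies $W(t_1,\pi_{t_1})+\Rc(m)\le W(t_0,\pi_0)$.
\end{Theorem}
\begin{proof}
\emph{Step I. Reduction to short times.} Let $d_N=1\wedge\textup{dist}(\cdot,N)$. Admissibility at a.e.\ time means that
\begin{equation}\label{Adm}
\iint d_N(t,x,\bar\pi_t)\Big(h(t,z,a)-\int h(t,z,a')\kappa(t,z,\pi_t;da')\Big)dm_t\,dt=0
\end{equation}
for all bounded continuous $h$. By Lemma \ref{L:Cpt} and lower semicontinuity, the set of times $t_1\ge t_0$ for which the conclusion holds is closed. By concatenation, it is enough to prove the conclusion, from an arbitrary point $(t_0,\pi_0)$, for all sufficiently small $\tau=t_1-t_0$.

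Choose a cylinder $U=\{|J_{n_0}-J_{n_0}(t_0,\pi_0)|\le r\}$ on which $t<T$ and $W\ge W(t_0,\pi_0)-1$. For $(t,\pi)\in U$ and $m$ with first marginal $\pi$, consider the vector $(1,(\int\Lc^a_{t,\bar\pi}\phi_j\,dm)_{j\le n})$ and the number $\int f\,dm$. Both are bounded by a constant $C_0$ independent of $n$. Let $\tau\le r/(2C_0)$.

\emph{Step II. Aiming.} For large $n$, put $h=\tau/n^2$, $y_0=J_n(t_0,\pi_0)$, and
\[
W_n(y)=\inf_U\big\{W+n|y-J_n|^2\big\},\qquad y\in\R^{1+n}.
\]
Suppose that $y_k$, with $k\le n^2$, has been constructed, that $|y_k-y_0|\le C_0kh$, and that
\begin{equation}\label{Ind}
W_n(y_k)\le W(t_0,\pi_0)-h\sum_{l<k}f^l+Cknh^2,\qquad|f^l|\le C_0 .
\end{equation}
Lemma \ref{L:VP} gives $\psi_k$, with $\|\psi_k\|\le h^2$, and a minimum point $(t^k,\pi^k)$ of $W+n|y_k-J_n|^2+\la\psi_k,\cdot\ra$ on $U$. Write $J^k=J_n(t^k,\pi^k)$. Then
\begin{equation}\label{Near}
W(t^k,\pi^k)+n|y_k-J^k|^2\le W_n(y_k)+Ch^2 .
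\end{equation}
Hence $|y_k-J^k|\le C/\sqrt n$, and $(t^k,\pi^k)$ is interior to $U$. Apply the hypothesis to $\varphi=-n|y_k-J_n|^2-\la\psi_k,\cdot\ra$. It gives an admissible $m^k$ whose vector $V^k$ and number $f^k$, defined as in Step I, satisfy
\[
2n(y_k-J^k)\cdot V^k+f^k\le Ch^2 .
\]
Put $y_{k+1}=y_k+hV^k$. Then
\[
W_n(y_{k+1})\le W(t^k,\pi^k)+n|y_k-J^k+hV^k|^2\le W_n(y_k)-hf^k+Cnh^2,
\]
which continues the induction.

\emph{Step III. Passage to the limit.} For $t\in[t_0,t_1]$ let $(s_n(t),\pi_{n,t},m_{n,t})=(t^k,\pi^k,m^k)$, where $k=\lfloor(t-t_0)/h\rfloor$. Uniformly in $t$, we have $s_n(t)\to t$ and, for each $j$,
\[
\la\phi_j,\pi_{n,t}\ra=\la\phi_j,\pi_0\ra+\int_{t_0}^t\!\int\Lc^a_{s_n(s),\bar\pi_{n,s}}\phi_j\,dm_{n,s}\,ds+o(1).
\]
By \eqref{Lbound} and Gronwall's lemma, $\limsup_n\sup_t\la\chi_R,\pi_{n,t}\ra\le C\la\chi_R,\pi_0\ra$. So all the $\pi_{n,t}$ lie in one compact set. Their coordinates are asymptotically equi-Lipschitz in $t$. Along a subsequence, $\pi_{n,\cdot}$ therefore converges uniformly to a continuous curve, and $m_{n,t}\,dt$ converges weakly.

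The limit satisfies \eqref{Adm}. It satisfies \eqref{FP} for each $\phi_j$, hence for all $\phi\in\Dc_I$ by density and truncation. Finally, \eqref{Ind} and \eqref{Near} with $k=n^2$ give the required inequality, since $n^3h^2\to0$ and $W$ is lower semicontinuous.
\end{proof}

\begin{Definition}
A function $w\colon[0,T]\times\Pc_2(\R^d)\to\R$ has property $(S_I)$ if, for every feedback $\kappa$ on $E_I$, all $t_0<t_1\le T$ and every $\pi_0\in\Pc_2(E_I)$, some trajectory $m$ over $[t_0,t_1]$ starts from $\pi_0$, follows $\kappa$, and satisfies
\[
w(t_1,\bar\pi_{t_1})+\Rc(m)\le w(t_0,\bar\pi_0).
\]
\end{Definition}

\begin{Corollary}\label{C:Via}
\begin{enumerate}[\upshape1)]
\item From every initial point, every feedback is followed by some trajectory.
\item Every viscosity subsolution $u$ satisfies $u\le v$.
\item Every viscosity supersolution has property $(S_I)$ when $I$ is a singleton.
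\end{enumerate}
\end{Corollary}
\begin{proof}
1) Take $W=0$, $f=0$ and $N=\emptyset$. At a local maximum $(t,\pi)$ of $\varphi$ with $t<T$, we have $\partial_t\varphi\le0$. The variations $(1-\eps)\pi+\eps\delta_z$ show that $\pi$ is carried by the maximum points of $\delta\varphi(t,\pi)$. At those points $\Lc^a\delta\varphi\le0$.

2) Take $W=-u$, replace $f$ by $-f$, and let $N$ be the whole space. A measurable maximizer in Definition \ref{D:Visc} provides $m$. We obtain a trajectory with $u(t_0,\mu_0)\le\Rc(m)+u(T,\mu_T)\le v(t_0,\mu_0)$.

3) Take $N=\emptyset$, and bound the average over $\kappa$ by the supremum over $A$.
\end{proof}

\section{Superoptimality for labelled feedbacks}\label{S:Split}

We begin with a one-dimensional estimate. It says that a weak repulsion prevents concentration when the noise intensity is comparable across particles, however that intensity varies in time. Let $H_s$ be the distribution function of the uniform law on $[-s^2,s^2]$.

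\begin{Lemma}\label{L:Conc}
Let $\eta,c\in(0,1)$ and $\Lambda\ge1$. There is $\delta>0$ with the following property. Let $0<s<\tau\le\delta$, and let $Y$ be a real continuous semimartingale on $[s,\tau]$, with laws $\lambda_t$ and with $Y_s$ uniform on $[0,s]$. Suppose that it has a drift $\mathfrak d_t$ and a quadratic variation density $\mathfrak a_t$, both continuous in $L^1$, and that
\[
|\mathfrak d_t-\vartheta_t(Y_t)|\le\delta+Q_t,\qquad
\bar{\mathfrak a}_t-Q_t\le\mathfrak a_t\le\Lambda\bar{\mathfrak a}_t+Q_t,\qquad
\int_s^\tau\frac{\E Q_t}{t^2}\,dt\le\delta .
\]
Here $Q_t\ge0$ is random, $\bar{\mathfrak a}_t\ge0$ is deterministic, and $\vartheta_t$ is a bounded deterministic function such that $\vartheta_t-cH_s*\lambda_t$ is nondecreasing. Then
\[
\P(|Y_t-y|\le s^2)\le5\eta,\qquad t\in[s,\tau],\ y\in\R .
\]
\end{Lemma}
\begin{proof}
Let $h(r)=(1-r^2)_+^3$ and $k(r)=6(1-r^2)_+^2$. Then $h'=-rk$ and $6h\le k\le6$. There is $C_*\ge1$ such that
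\begin{equation}\label{Pucci}
\Lambda(h'')^+-(h'')^-\le-h+\eta/2+C_*r^2k .
\end{equation}
Indeed, this holds without the last term near $r=0$ and near $\{|r|\ge1\}$, and elsewhere $r^2k$ is bounded away from zero. Put $p=\eta/(2C_*)$, $\eps=c\eta^{1+1/p}/8$, and
\[
M(t)=\max_{y\in\R,\ \varsigma\ge1}\ \varsigma^{-p}\,\E\,h\Big(\frac{Y_t-y}{\varsigma\eps t}\Big).
\]
By It\^o's formula, the maximized functions are $C^1$ on $[s,\tau]$, with derivatives bounded uniformly in $(y,\varsigma)$. So $M$ is Lipschitz. Also $M(s)\le\sup_\varsigma\varsigma^{-p}\min(1,2\varsigma\eps)\le(2\eps)^p\le\eta$. We take $\delta\le\eps/2$.

Let $t\in(s,\tau)$ be a point of differentiability with $M(t)\ge\eta$, and let $(y,\varsigma)$ be a maximizer. Write $\varrho=\varsigma\eps t$ and $r=(Y_t-y)/\varrho$, and evaluate $h,k$ at $r$. We have $\E h\ge\eta$ and $\varsigma\le\eta^{-1/p}$, so $\varsigma\eps\le c\eta/8$ and $\varrho\le1$. Optimality in $y$ and in $\varsigma$ gives
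\[
\E[rk]=0,\qquad\E[r^2k]\le p\,\E h\le p .
\]
Moreover,
\begin{equation}\label{Mprime}
\varsigma^pM'(t)=\frac1t\E[r^2k]-\frac1\varrho\E[rk\,\mathfrak d_t]+\frac1{2\varrho^2}\E[\mathfrak a_th''] .
\end{equation}
By \eqref{Pucci}, $\E[\mathfrak a_th'']\le\bar{\mathfrak a}_t(-\eta+\eta/2+C_*p)+C\E Q_t=C\E Q_t$.

For the drift term, let $\tilde\lambda=k\lambda_t/\E k$. This probability has mean $y$, and $\eta\tilde\lambda\le\lambda_t$. Hence $\vartheta_t-c\eta H_s*\tilde\lambda$ is nondecreasing. Let $\tilde Y,\tilde Y'$ be independent with law $\tilde\lambda$. Since $H_s-\frac12$ is odd,
\begin{align*}
\textup{Cov}(\tilde Y,\vartheta_t(\tilde Y))
&\ge c\eta\,\textup{Cov}(\tilde Y,H_s*\tilde\lambda(\tilde Y))
=\frac{c\eta}2\E\Big[(\tilde Y-\tilde Y')\big(H_s(\tilde Y-\tilde Y')-\tfrac12\big)\Big]\\
&\ge\frac{c\eta}4\big(\E|\tilde Y-\tilde Y'|-s^2\big)\ge\frac{c\eta}4\big(\E|\tilde Y-y|-s^2\big).
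\end{align*}
Therefore $\E[rk\,\vartheta_t(Y_t)]\ge\frac{c\eta}4(\E[|r|k]-6s^2/\varrho)$. As $r^2k\le|r|k$, \eqref{Mprime} yields
\[
\varsigma^pM'(t)\le\frac{\varsigma\eps+\delta-c\eta/4}{\varrho}\E[|r|k]+\frac C{\varrho^2}(s^2+\E Q_t)\le\frac C{\eps^2t^2}(s^2+\E Q_t).
\]
Integrating, $M\le\eta+2C\delta/\eps^2\le2\eta$ if $\delta$ is small. The claim follows, because $s^2\le\eps t/2$ and $h\ge27/64$ on $[-\frac12,\frac12]$.
\end{proof}

\begin{Theorem}\label{T:Split}
Let Assumptions \ref{A} and \ref{B} hold, and let $w$ be a continuous viscosity supersolution. Then $w$ has property $(S_I)$ for every finite set $I$. If all critical points lie in $N$, lower semicontinuity of $w$ is enough.
\end{Theorem}
\begin{proof}
Property $(S_I)$ passes to nonempty subsets of $I$. By Corollary \ref{C:Via}-3), it suffices to deduce $(S_{I'})$ from $(S_I)$ when $I'=I\times\{0,1\}$. Points of $E_{I'}$ are written $(z,l)$, with $z=(x,i)\in E_I$. Fix a feedback $\kappa$ on $E_{I'}$ and put $W(t,\pi)=w(t,\bar\pi)$. For a test function $\varphi$ on $[0,T]\times\Pc_2(E_{I'})$, define $\Hc\varphi(t,\pi)=\partial_t\varphi(t,\pi)+\la\Gamma,\pi\ra$, where
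\[
\Gamma(z,l)=\begin{cases}
\int(\Lc^a_{t,\bar\pi}\delta\varphi+f)\,\kappa(t,(z,l),\pi;da),&(t,x,\bar\pi)\notin N,\\
\min_a(\Lc^a_{t,\bar\pi}\delta\varphi+f),&(t,x,\bar\pi)\in N.
\end{cases}
\]
Since $N$ is closed, this integrand is jointly lower semicontinuous in $(t,z,l,\pi)$. It has quadratic growth, so $\Hc\varphi$ is lower semicontinuous.

We prove that $\Hc\varphi\le0$ at every local minimum of $W-\varphi$ with $t<T$. Theorem \ref{T:Via} then gives $(\kappa,N)$-admissible trajectories. They follow $\kappa$ because $N$ is negligible, and $(S_{I'})$ results.

\medskip\noindent\emph{Step I. Perturbation.}
Let $\Delta(\mu)=\iint|x-x'|\,\mu(dx)\mu(dx')$. We shall prove the following.

\smallskip
\noindent\textbf{Claim.} \emph{If $\eps>0$ and $W-\varphi-\eps\Delta(\bar\pi)$ has a local minimum at $(t_0,\pi_0)$ with $t_0<T$, then $\Hc\varphi(t_0,\pi_0)\le C_0\eps$. Here $C_0$ depends only on $K,T,d$ and a bound for $\|\bar\pi_0\|_2$.}
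\smallskip

To see that this is enough, let $W-\varphi$ be minimal at $(t_0,\pi_0)$ on a cylinder $U$. By Lemma \ref{L:VP}, there is $\psi_n$ with $\|\psi_n\|\le1/n$ such that, for
\[
\varphi_n=\varphi-|J_n-J_n(t_0,\pi_0)|^2-\la\psi_n,\cdot\ra,
\]
the function $W-\varphi_n-\Delta/n$ attains its minimum on $U$ at some $(t_n,\pi_n)$. Comparing with its value at $(t_0,\pi_0)$ gives $|J_n(t_n,\pi_n)-J_n(t_0,\pi_0)|^2\le C/n$. Hence $(t_n,\pi_n)\to(t_0,\pi_0)$ and $(\Hc\varphi_n-\Hc\varphi)(t_n,\pi_n)\to0$. The Claim and lower semicontinuity give $\Hc\varphi(t_0,\pi_0)\le0$.

We now prove the Claim. We shift time so that $t_0=0$, and we write $\mu_0=\bar\pi_0$. Let $\nu$ be the marginal of $\pi_0$ on $E_I$.

\medskip\noindent\emph{Step II. The diffusion vanishes at the atoms of $\mu_0$.}
Let $X$ come from a realization of a trajectory over $[s,\tau]$, with laws $\mu_t$ and $\|\mu_s\|_2\le\|\mu_0\|_2+1$. Let $X'$ be an independent copy. On $\{X_s\ne X_s'\}$, bound $|X_\tau-X'_\tau|$ below by its component along $X_s-X_s'$. This gives
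\begin{equation}\label{Spread}
\Delta(\mu_\tau)\ge\Delta(\mu_s)-C_0\tau+\E\big[1_{\{X_s=X_s'\}}|X_\tau-X'_\tau|\big].
\end{equation}

Suppose that $x_0$ is an atom of $\mu_0$ and that $\sigma_0=\sigma(0,x_0,\mu_0,a)\ne0$ for some $a$. Apply $(S_I)$ over $[0,\tau]$, from $\nu$, with the constant feedback $\delta_a$. Add to a realization an initial variable $\ell_0$ such that $(Z_0,\ell_0)$ has law $\pi_0$. Let $\pi^\tau$ be the law of $(Z_\tau,\ell_0)$. Then $\pi^\tau\to\pi_0$ as $\tau\to0$. By $(S_I)$ and It\^o's formula,
\[
(W-\varphi)(\tau,\pi^\tau)\le(W-\varphi)(0,\pi_0)+C\tau .
\]
On an extension, $X$ solves \eqref{SDE} with the constant control $a$. On $\{X_0=x_0\}$, continuity of $\sigma$ gives $X_\tau-x_0=\sigma_0B_\tau+o(\sqrt\tau)$ in $L^2$. So the last term of \eqref{Spread}, with $s=0$, is at least $c\sqrt\tau$ for some $c>0$ and all small $\tau$. This contradicts minimality. Hence $\sigma(0,x_0,\mu_0,\cdot)=0$ at every atom $x_0$ of $\mu_0$.

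\medskip\noindent\emph{Step III. Purification.}
Freeze $\phi=\delta\varphi(0,\pi_0)$, the function $\Gamma$ associated with $(0,\pi_0)$, and the kernels $\kappa_l(z)=\kappa(0,(z,l),\pi_0)$. For $\theta\in[0,1]$ put $\kappa_\theta=(1-\theta)\kappa_0+\theta\kappa_1$. Write $\pi_0(dz,l)=q_l(z)\nu(dz)$, with $q_1=q$ and $q_0=1-q$.

Lyapunov's theorem \cite{DWW} says that, on an atomless finite measure space, any $[0,1]$-valued function can be replaced by an indicator without changing its integrals against finitely many given integrable functions. Apply it to $q$, the atomless part of $\nu$, and the functions $\psi(\cdot,1)-\psi(\cdot,0)$. Here $\psi$ ranges over $\Gamma$, the functions defining $\varphi$, and those defining a cylinder on which the minimum holds. The modified measure has the same marginal $\nu$ and is again a local minimum point. It gives the same $\partial_t\varphi$, the same $\delta\varphi$ and the same integral of $\Gamma$. We call it $\pi_0$ again, keeping $\Gamma$ and $\kappa_l$ as frozen above. Thus $q\in\{0,1\}$ off the atoms of $\nu$, and we must bound $\partial_t\varphi(0,\pi_0)+\la\Gamma,\pi_0\ra$.

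Put
\[
G_l(z,\theta)=\int\big(\Lc^a_{0,\mu_0}\phi(z,l)+f(0,x,\mu_0,a)\big)\kappa_\theta(z;da),
\]
so that $\Gamma(z,l)\le G_l(z,l)$. Call $z$ \emph{bad} if
\[
\sum_lq_l(z)G_l(z,q(z))<\sum_lq_l(z)\Gamma(z,l).
\]
A bad point satisfies $(0,x,\mu_0)\notin N$ and $0<q(z)<1$. It is therefore an atom of $\nu$, and $\sigma$ vanishes there by Step II. Let $p_l=\partial_x\phi(z,l)$. Let $b_l$ and $f_l$ be the averages of $b(0,x,\mu_0,\cdot)$ and $f(0,x,\mu_0,\cdot)$ for $\kappa_l(z)$. Then $G_l(z,l')=p_l\cdot b_{l'}+f_{l'}$, and
\begin{equation}\label{Bad}
0<\sum_lq_l\big(G_l(z,l)-G_l(z,q)\big)=q_0q_1\,(p_1-p_0)\cdot(b_1-b_0).
\end{equation}
So $(0,x,\mu_0)$ is a critical point outside $N$, and the bounds of \ref{B} hold near it.

\medskip\noindent\emph{Step IV. A feedback on $E_I$.}
We choose parameters in the order $\eps_1,\eta,r,\tau,s$. Given $\eps_1>0$, select finitely many bad atoms $z_j=(x_j,i_j)$, $j\ge1$, with masses $\nu_j$. We select them so that the remaining bad atoms have total mass at most $\eps_1$ for the measure $(1+|x|^2)\nu$. Choose a continuous $\theta^\circ\colon E_I\to[0,1]$ with $\int|\theta^\circ-q|(1+|x|^2)\,d\nu\le\eps_1$. With $p_l,b_l$ taken at $z_j$, \eqref{Bad} allows us to set
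\[
e_j=b_1-b_0,\qquad n_j=\frac{p_1-p_0}{(p_1-p_0)\cdot e_j},\qquad y_j(x)=n_j\cdot(x-x_j).
\]

Let $\eta\in(0,\frac14)$, and let $\delta_j$ be given by Lemma \ref{L:Conc} with $c=\eta\nu_j$ and $\Lambda=4/\eta$. Write $O_j(r)=\{|x-x_j|\le r\}\times\{i_j\}$. Take $r>0$ so small that:
\begin{itemize}
\item the sets $O_j(3r)$ are disjoint, and $\int_{O_j(3r)\setminus\{z_j\}}(1+|x|^2)\,d\nu\le\eta\nu_j$;
\item $|n_j|\,|b(t,x,\mu,a)-b(0,x_j,\mu_0,a)|\le\delta_j$ for all $a$ when $0\le t\le r$, $|x-x_j|\le r$ and $\Wc_2(\mu,\mu_0)\le r$.
\end{itemize}
Choose continuous functions $\zeta_j$ with $1_{O_j(r)}\le\zeta_j\le1_{O_j(2r)}$. Let $\Theta_j$ be continuous and nondecreasing, equal to $\eta$ on $(-\infty,q_0(z_j)]$ and to $1-2\eta$ on $[q_0(z_j)+\eta,\infty)$. For $0<s<\tau$, $y\in\R$ and $\nu'\in\Pc_2(E_I)$, define
\begin{align*}
F_j(y,\nu')&=\frac1{\nu_j}\int\zeta_j(z')H_s(y-y_j(x'))\,\nu'(dz'),\\
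\theta_j(y,\nu')&=\Theta_j(F_j(y,\nu'))+\eta\int H_s(y-y_j(x'))\,\nu'(dz')\ \in[\eta,1-\eta],\\
\tilde\kappa(z,\nu')&=\Big(1-\sum_j\zeta_j(z)\Big)\kappa_{\theta^\circ(z)}(z)+\sum_j\zeta_j(z)\,\kappa_{\theta_j(y_j(x),\nu')}(z_j).
\end{align*}
Then $\tilde\kappa$ is a feedback on $E_I$.

Let $(Z_0,\ell_0)$ have law $\pi_0$, with $Z_0=(X_0,\iota)$. Let $\xi,\xi'$ be uniform on $[0,1]$, independent of each other and of $(Z_0,\ell_0)$. Put $\Omega_j=\{Z_0=z_j\}$, and let $\Omega_0$ be the complement of their union. We spread the selected atoms by setting
\[
X_s=X_0+s\xi\sum_{j\ge1}1_{\Omega_j}e_j,\qquad Z_s=(X_s,\iota).
\]
Apply $(S_I)$ over $[s,\tau]$, from the law of $Z_s$, with the feedback $\tilde\kappa$. Take a realization $Z$ for which $Z_0,\ell_0,\xi,\xi'$ are $\Fc_s$-measurable and $\xi'$ is independent of everything else. Let $\mu_t$ be the law of $X_t$. Let $\mathfrak b_t$ and $\mathfrak f_t$ be the averages of $b$ and $f$ at $(t,X_t,\mu_t)$ for $\tilde\kappa(Z_t,\P_{Z_t})$. Then
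\begin{equation}\label{Decr}
w(\tau,\mu_\tau)+\E\int_s^\tau\mathfrak f_t\,dt\le w(s,\mu_s).
\end{equation}

Below, $C$ is independent of the five parameters, and $C_1$ may depend on $\eps_1$ only. The symbols $O$ and $o$ may depend on $\eps_1,\eta,r$. They refer to $\tau\to0$ and are uniform in $0<s\le t\le\tau$. By Lemma \ref{L:Cpt}, $\Wc_2(\mu_t,\mu_0)^2\le\E|X_t-X_0|^2\le C_1t$.

\medskip\noindent\emph{Step V. Splitting the selected atoms.}
Fix $j\ge1$, and let $\P_j,\E_j$ denote conditioning on $\Omega_j$. The quantities $q_l,p_l,b_l,f_l$ are taken at $z_j$. For small $\tau$, Assumption \ref{B} and linear growth give, for all $x$ and $a$,
\begin{equation}\label{Hol}
\begin{split}
|\sigma(t,x,\mu_t,a)-\sigma(t,x_j,\mu_t,a)|^2&\le C_1(|x-x_j|^{2\gamma}+|x-x_j|^2),\\
|\sigma(t,x_j,\mu_t,a)|^2&\le C_1t^\beta .
\end{split}
\end{equation}
Let $S(t)=\sup_{s\le t'\le t}\E_j|X_{t'}-x_j|^2$, which is at most $1$ for small $\tau$. Since $\gamma>\frac12$, we get $S(t)\le C_1t^{1+\beta}+C_1tS(t)^{1/2}$. Hence
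\begin{equation}\label{Mom}
\E_j|X_t-x_j|^2\le C_1t^{1+\beta}.
\end{equation}

We apply Lemma \ref{L:Conc} under $\P_j$ to $Y_t=y_j(X_t)$, whose law is denoted by $\lambda_t$. Note that $Y_s=s\xi$. Take
\begin{gather*}
\vartheta_t=n_j\cdot b_0+\theta_j(\cdot,\P_{Z_t}),\qquad
\bar{\mathfrak a}_t=\frac\eta2\sum_l\int|\sigma^\top(t,x_j,\mu_t,a)n_j|^2\,\kappa_l(z_j;da),\\
Q_t=C'\big(|X_t-x_j|^{2\gamma}+|X_t-x_j|^2\big),
\end{gather*}
with $C'$ large and independent of $s,\tau$. The function $\vartheta_t-\eta\nu_jH_s*\lambda_t$ is nondecreasing, because $\P\ge\nu_j\P_j$. On $\{|X_t-x_j|\le r\}$, the required bounds on the drift and on the quadratic variation follow from the choice of $r$, from \eqref{Hol}, and from $\eta\le\theta_j\le1-\eta$. Off that event they follow from linear growth. Finally, $\E_jQ_t=O(t^{\gamma(1+\beta)})$ by \eqref{Mom}, and $\gamma(1+\beta)>1$. For small $\tau$ we conclude that
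\begin{equation}\label{NoAtom}
\lambda_t([y-s^2,y+s^2])\le5\eta,\qquad y\in\R,\ t\in[s,\tau].
\end{equation}

The rank $U_t=\lambda_t((-\infty,Y_t))+\xi'\lambda_t(\{Y_t\})$ is uniform under $\P_j$. Put $\ell_t=1_{\{U_t>q_0\}}$, so that $\P_j(\ell_t=1)=q_1$. By \eqref{NoAtom}, $|H_s*\lambda_t(Y_t)-U_t|\le5\eta$. By the choice of $r$,
\[
|F_j(\cdot,\P_{Z_t})-H_s*\lambda_t|\le\frac{\P(\Omega_j^c,\,Z_t\in O_j(2r))}{\nu_j}+\P_j(Z_t\notin O_j(r))\le\eta+o(1).
\]
For small $\tau$, therefore, $|F_j(Y_t,\P_{Z_t})-U_t|\le7\eta$. It follows that $\E_j|\theta_j(Y_t,\P_{Z_t})-\ell_t|\le17\eta$. By continuity of $b$ and $f$,
\begin{equation}\label{Track}
\E_j|\mathfrak b_t-b_{\ell_t}|+\E_j|\mathfrak f_t-f_{\ell_t}|\le C_1\eta+o(1).
\end{equation}

Let $\Psi(t)=\E_j[p_{\ell_t}\cdot(X_t-x_j)]$. The vector $p_1-p_0$ is a positive multiple of $n_j$. So $\Psi(t)$ is the maximum of $\E_j[p_\ell\cdot(X_t-x_j)]$ over all $\{0,1\}$-valued $\ell$ with $\P_j(\ell=1)=q_1$. Thus $\Psi$ is continuous, and
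\[
\Psi(t')-\Psi(t)\ge\E_j[p_{\ell_t}\cdot(X_{t'}-X_t)],\qquad t'>t.
\]
As $\ell_t$ is $\Fc_t$-measurable, the lower right Dini derivative of $\Psi$ at $t$ is at least $\E_j[p_{\ell_t}\cdot\mathfrak b_t]$. With \eqref{Track} and $\Psi(s)=O(s)$, this gives
\[
\Psi(\tau)\ge\tau\sum_lq_l\,p_l\cdot b_l-C_1\eta\tau-o(\tau)-O(s).
\]
Under $\P_j$, the labels $\ell_\tau$ and $\ell_0$ have the same law. Taylor's formula, \eqref{Mom} and \eqref{Track} now yield
\begin{equation}\label{Gain1}
\E_j\Big[\phi(Z_\tau,\ell_\tau)-\phi(Z_0,\ell_0)+\int_s^\tau\mathfrak f_t\,dt\Big]
\ge\tau\sum_lq_l\Gamma(z_j,l)-C_1\eta\tau-o(\tau)-O(s).
\end{equation}
Likewise, \eqref{Mom} gives $\E_j[\psi(Z_\tau,\ell_\tau)-\psi(Z_0,\ell_0)]=o(\sqrt\tau)$ for each $\psi\in\Dc_{I'}$.

\medskip\noindent\emph{Step VI. Conclusion.}
On $\Omega_0$ put $\ell_\tau=\ell_0$, and recall that $Z_s=Z_0$ there. Apply It\^o's formula to $1_{\Omega_0}\phi(Z_t,\ell_0)$. Replacing $\tilde\kappa$ by $\kappa_{\theta^\circ(z)}(z)$ changes the expected generator and the expected reward by at most
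\[
C\,\E\Big[1_{\Omega_0}(1+|X_t|^2)\sum_j\zeta_j(Z_t)\Big]\le C\eta+o(1).
\]
After this replacement, their sum is $\E[1_{\Omega_0}G_{\ell_0}(Z_0,\theta^\circ(Z_0))]+o(1)$, by continuity and uniform integrability. By the choice of $\theta^\circ$ and of the selected atoms,
\begin{multline}\label{Gain2}
\E\Big[1_{\Omega_0}\Big(\phi(Z_\tau,\ell_\tau)-\phi(Z_0,\ell_0)+\int_s^\tau\mathfrak f_t\,dt\Big)\Big]\\
\ge\tau\,\E[1_{\Omega_0}\Gamma(Z_0,\ell_0)]-C(\eps_1+\eta)\tau-o(\tau)-O(s).
\end{multline}

Let $\pi^\tau$ be the law of $(Z_\tau,\ell_\tau)$. For each $\psi\in\Dc_{I'}$ we have $\la\psi,\pi^\tau-\pi_0\ra=o(\sqrt\tau)$, by Step V on the $\Omega_j$ and by It\^o's formula on $\Omega_0$. Hence $\pi^\tau\to\pi_0$, and
\[
\varphi(\tau,\pi^\tau)-\varphi(0,\pi_0)=\tau\,\partial_t\varphi(0,\pi_0)+\la\phi,\pi^\tau-\pi_0\ra+o(\tau).
\]
Compare the values of $W-\varphi-\eps\Delta$ at $(\tau,\pi^\tau)$ and at $(0,\pi_0)$. By \eqref{Spread}, \eqref{Decr}, \eqref{Gain1} and \eqref{Gain2},
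\[
\tau\big(\partial_t\varphi(0,\pi_0)+\la\Gamma,\pi_0\ra\big)\le(C_0\eps+C\eps_1+C_1\eta)\tau+o(\tau)+O(s)+w(s,\mu_s)-w(0,\mu_0).
\]
Let $s\to0$; this is the only use of the continuity of $w$. Then divide by $\tau$, and let $\tau\to0$, $\eta\to0$ and $\eps_1\to0$ in this order. The Claim follows.

If all critical points lie in $N$, there are no bad atoms. We then take $s=0$ and omit Step V, so continuity of $w$ is not used.
\end{proof}

\section{Comparison theorem and uniqueness}\label{S:Comp}

\begin{Theorem}[Comparison]\label{T:Comp}
Let Assumption \ref{A} hold, together with either \ref{B} and \ref{C}, or \ref{D}. Let $u_1$ be a viscosity subsolution and $u_2$ a continuous viscosity supersolution of \eqref{HJB}. Then
\[
u_1\le v\le u_2\qquad\text{on }[0,T]\times\Pc_2(\R^d).
\]
If all critical points lie in $N$, and in particular under \ref{D}, it is enough that $u_2$ be lower semicontinuous.
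\end{Theorem}
\begin{proof}
The first inequality is Corollary \ref{C:Via}-2). By Theorem \ref{T:Split}, $u_2$ has property $(S_I)$ for every finite $I$. The second inequality then follows from Theorem \ref{T:App}.
\end{proof}

By Remarks \ref{R:Ex} and \ref{R:Def}, this contains \cite[Theorem 5.1]{CGKPR}.

\begin{Corollary}[Uniqueness]\label{C:Uniq}
Under the assumptions of Theorem \ref{T:Comp}, $v$ is continuous and is the unique viscosity solution of \eqref{HJB}.
\end{Corollary}
\begin{proof}
Let $v_*$ be the lower semicontinuous envelope of $v$; it equals $\bar g$ at time $T$. We check that $v_*$ has property $(S_I)$. Given $\kappa$, $t_0<t_1$ and $\pi_0$, choose $(t^n,\mu^n)\to(t_0,\bar\pi_0)$ with $v(t^n,\mu^n)\to v_*(t_0,\bar\pi_0)$. Carrying the labels along optimal couplings gives $\pi^n\to\pi_0$ with $\bar\pi^n=\mu^n$. Take trajectories over $[t^n,t_1]$ that start from $\pi^n$ and follow $\kappa$, and write \eqref{DPP} for them. Lemma \ref{L:Cpt} and \eqref{Adm} give $(S_I)$ in the limit. By Theorem \ref{T:App}, $v_*\ge v$. So $v$ is continuous.

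The subsolution inequality follows from \eqref{Chain} and from equality in \eqref{DPP} along an optimal trajectory. Now let $v-\varphi$ have a local minimum at $(t_0,\mu_0)$ with $t_0<T$, and let $\eps>0$. A partition of unity gives a continuous $\kappa\colon\R^d\to\Pc(A)$ that attains the supremum in Definition \ref{D:Visc} up to $\eps$, at every $x$. Apply \eqref{DPP} and \eqref{Chain} to a trajectory following $\kappa$, divide by $t_1-t_0$, and let $t_1\downarrow t_0$ and $\eps\to0$. This proves the supersolution inequality. Uniqueness follows from Theorem \ref{T:Comp}.
\end{proof}

We end by showing that Osgood's condition cannot be weakened. The example adapts to the mean of the measure the classical one of Crandall and Lions \cite{CL}, which rests on Beck's vector fields with several flows.

\begin{Proposition}\label{P:Sharp}
Let $\omega$ be a modulus. Consider the data satisfying \ref{A} for which $\sigma$ is Lipschitz in $(x,\mu)$ and H\"older in $t$, uniformly in $a$, and
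\[
|b(t,x,\mu,a)-b(t,y,\nu,a)|\le\omega(|x-y|)+\omega(\Wc_2(\mu,\nu)).
\]
Equation \eqref{HJB} has a unique viscosity solution for all such data if and only if $\omega$ is Osgood. Otherwise there are such data, bounded, uncontrolled and with $\sigma=\textup{Id}$, that admit infinitely many bounded continuous viscosity solutions.
\end{Proposition}
\begin{proof}
Let $\omega$ be Osgood. Since $\omega$ is an infimum of affine functions with nonnegative coefficients, $r\mapsto C(\sqrt r\,\omega(\sqrt r)+r)$ is a modulus. It is Osgood, and for large $C$ it satisfies Proposition \ref{P:Ex}-(i). Assumption \ref{B} holds with $\gamma=1$, so Corollary \ref{C:Uniq} applies.

Now let $\omega$ not be Osgood. Choose $l_k\in(0,2^{-k}]$ with $\int_0^{l_k}dr/\omega(r)\le2^{-k}$. Enumerate the rationals of $(0,1)$ as $(r_k)$, and put $F(u)=\sum_{r_k<u}l_k$. The closure $\mathcal C$ of $F([0,1])$ is a compact null set with minimum $0$, whose gaps have lengths $l_k$. The image $\lambda$ of Lebesgue measure on $[0,1]$ under $F$ is atomless and carried by $\mathcal C$. It charges $[0,y]$ for every $y>0$.

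The function $h=\omega(1\wedge\textup{dist}(\cdot,\mathcal C))$ is bounded and has modulus $\omega$, and $1/h$ is locally integrable. For $c\ge0$, set
\[
\Theta_c(y)=\int_0^y\frac{dr}{h(r)}+c\,\lambda((-\infty,y]).
\]
This is a homeomorphism of $\R$ with Lipschitz inverse. A Lipschitz function has zero derivative a.e.\ on the preimage of a null set. Hence $\Theta_c^{-1}$ solves $\dot y=h(y)$.

Let $\mathsf m(\mu)=\la x_1,\mu\ra$. Take $b=(h(\mathsf m(\mu)),0,\dots,0)$, $\sigma=\textup{Id}$, $f=0$ and $g=\tanh\mathsf m(\mu)$. The function
\[
u_c(t,\mu)=\tanh\Theta_c^{-1}\big(\Theta_c(\mathsf m(\mu))+T-t\big)
\]
is bounded and continuous, and equals $\bar g$ at time $T$. From each $(t_0,\mu_0)$ there is a solution of \eqref{SDE} with $\mathsf m(\mu_t)=\Theta_c^{-1}(\Theta_c(\mathsf m(\mu_0))+t-t_0)$, and $u_c$ is constant along it. There is no control, so \eqref{Chain} gives both viscosity inequalities. Finally, $u_c(0,\delta_0)=\tanh\Theta_c^{-1}(T)$ is strictly decreasing in $c$.
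\end{proof}

\appendix
\section{Approximation of trajectories by step controls}\label{S:App}

\begin{Theorem}\label{T:App}
Let Assumption \ref{A} hold, together with \ref{C} or \ref{D}. If $w$ has property $(S_I)$ for every finite $I$ and $w(T,\cdot)\ge\bar g$, then $w\ge v$.
\end{Theorem}

Fix a trajectory $m_t=\nu_t(dy)\kappa_t(y;da)$ on $\R^d$ over $[t_0,T]$, starting from $\mu_0$. By Lemma \ref{L:Cpt}, it is enough to find trajectories $m^n$ from $(t_0,\mu_0)$, with marginals $\mu^n_t$, such that
\begin{equation}\label{Goal}
w(t_0,\mu_0)\ge\Rc(m^n)+\bar g(\mu^n_T),\qquad m^n_t\,dt\to m_t\,dt\ \text{ weakly}.
\end{equation}

\subsection{Proof under pathwise uniqueness}

The argument combines the usual approximation of relaxed controls (see \cite{La1}) with the method of \cite{GK} for deducing convergence from pathwise uniqueness.

\emph{Step I. Discretization of the control.} Let $Y$ realize $m$. Given $n$, partition $A$ into Borel sets $A_1,\dots,A_k$ of diameter at most $1/n$, and pick $a_j\in A_j$. Put $q_j(t)=\kappa_t(Y_t;A_j)$. Let $\sigma_j(t)$ be the conditional average of $\sigma(t,Y_t,\nu_t,\cdot)$ over $A_j$ for $\kappa_t(Y_t;\cdot)$, and let
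\[
\Sigma_t=\sum_j\int_{A_j}(\sigma-\sigma_j)(\sigma-\sigma_j)^\top\kappa_t(Y_t;da).
\]
A continuous local martingale with quadratic variation density $SS^\top$ can be written as $\int S\,dB$ on an extension of the space \cite[Section II.7]{IW}. The martingale part of $Y$ is therefore $\sum_j\int\sqrt{q_j}\,\sigma_j\,dB^j+\int\Sigma^{1/2}dB^0$, with independent Brownian motions $B^0,\dots,B^k$.

Choose an adapted step process $q^n$, with finitely many values in the simplex, such that $\E\int(1+|Y_t|^2)\sum_j|q^n_j-q_j|\,dt\le1/n$. Then
\[
dY_t=\sum_jq^n_j\,b(t,Y_t,\nu_t,a_j)\,dt+\sum_j\sqrt{q_j^n}\,\sigma(t,Y_t,\nu_t,a_j)\,dB^j_t+d\mathcal E^n_t .
\]
By continuity in $a$ and dominated convergence, the drift and diffusion coefficients of $\mathcal E^n$ tend to $0$ in $L^2(dt\,d\P)$.

\emph{Step II. A second process with the same noise.} We construct $X^n$, with $X^n_{t_0}=Y_{t_0}$ and laws $\mu^n_t$, such that
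\[
dX^n_t=\sum_jq^n_j\,b(t,X^n_t,\mu^n_t,a_j)\,dt+\sum_j\sqrt{q_j^n}\,\sigma(t,X^n_t,\mu^n_t,a_j)\,dB^j_t .
\]
Suppose it is built up to the start of a step $[t_l,t_{l+1}]$ of $q^n$. Take the label $\iota=q^n(t_l)$. Apply $(S_I)$ from the law of $(X^n_{t_l},\iota)$, with the feedback $\sum_j\iota_j\delta_{a_j}$. A realization gives a weak solution $(X',\iota',B')$ of the last equation on that step.

The triples $(X'_{t_l},\iota',B'-B'_{t_l})$ and $(X^n_{t_l},\iota,B-B_{t_l})$ have the same law, where $B=(B^1,\dots,B^k)$. Extend the space by drawing $X^n$ on the step from the conditional law of $X'$ given this triple. This is the Yamada--Watanabe construction \cite[Section IV.1]{IW}. The conditional law of the path up to time $t$ depends on the noise only up to time $t$. Hence all martingales remain martingales on the extension.

Let $m^n_t=\E[\delta_{X^n_t}\otimes\sum_jq^n_j(t)\delta_{a_j}]$. Summing the inequalities given by $(S_I)$ yields the first part of \eqref{Goal}.

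\emph{Step III. Limit.} Put $M^n_t=\E[\delta_{(X^n_t,Y_t)}\otimes\sum_jq^n_j(t)\delta_{a_j}]$. By It\^o's formula and Step I, $M^n$ satisfies \eqref{FP} for the doubled system, up to an error that tends to $0$. Lemma \ref{L:Cpt}, applied to each component, shows that the laws of $(X^n_t,Y_t)$ are equicontinuous in $t$ and lie in a compact set. As in that lemma, every subsequence of $M^n$ has a further subsequence converging to a trajectory of the doubled system.

This trajectory starts on the diagonal, so it stays there by \ref{C}. Its $(y,a)$-marginal is $m$, by Step I. Hence so is its $(x,a)$-marginal, which proves \eqref{Goal}.\qed

\subsection{Proof under ellipticity}

A \emph{strategy} consists of a partition $(t_l)$ of $[t_0,T]$, a finite-valued initial variable $\xi$ independent of $X_{t_0}$, and finite-valued Borel maps $\mathrm a_l$. It prescribes $\alpha_t=\mathrm a_l(\xi,X_{t_0},\dots,X_{t_l})$ on $[t_l,t_{l+1})$. To each strategy we attach two laws of $(\xi,X)$, both with $X_{t_0}\sim\mu_0$.

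To define $\P$, apply $(S_I)$ on each step with the label $\iota=\alpha_{t_l}$ and the feedback $\delta_\iota$. Concatenate the realizations conditionally on $(X_{t_l},\iota)$. Under $\P$, the process $X$ is a weak solution of \eqref{SDE}, and its trajectory satisfies the inequality in \eqref{Goal}.

The law $\Q$ is that of the solution with the frozen drift $b(t,x,\nu_t,a)$. It exists and is unique. Indeed, the martingale problem is well posed for a bounded Borel drift and a bounded, continuous, positive definite diffusion matrix \cite[Theorem 7.2.1]{SV}.

\emph{Step I. The frozen problem.} Let $\mathcal S$ be the set of the measures $dt\,\Q_{(X_t,\alpha_t)}$. It is convex, because $\xi$ can be used to mix strategies. We claim that $m_t\,dt$ lies in its weak closure. By the Hahn--Banach theorem, it suffices to prove that, for bounded continuous $h(t,x,a)$,
\begin{equation}\label{HB}
\iint h\,dm_t\,dt\le\sup_{\text{strategies}}\E^\Q\int_{t_0}^Th(t,X_t,\alpha_t)\,dt .
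\end{equation}

Let $\mathcal O=(t_0,T)\times\{|x|<R\}$ and $p=d+2$. We use two known results. First, consider a uniformly parabolic Bellman equation with bounded data, whose leading coefficients are uniformly continuous near $\bar{\mathcal O}$, uniformly in the control. It has a solution in $W^{1,2}_p(\mathcal O)$ that vanishes on the terminal and lateral boundary \cite[Theorem 1.1 and Remark 1.3]{DKL}. Let $u$ be this solution for
\[
\partial_tu+\sup_a\{\Lc^a_{t,\nu_t}u+h\}=0 .
\]
Second, Krylov's estimate \cite[Section 2.2]{Kr} holds for every It\^o process with the bounds and the ellipticity of \ref{D}. If $\tau_R$ is the exit time from $[t_0,T)\times\{|x|<R\}$, it gives $\E\int_{t_0}^{\tau_R}|e(t,X_t)|\,dt\le C_R\|e\|_{L^p(\mathcal O)}$.

Choose $u_\eps\in C^\infty(\bar{\mathcal O})$ converging to $u$ in $W^{1,2}_p$, hence uniformly. The residuals $\partial_tu_\eps+\sup_a\{\Lc^a_{t,\nu_t}u_\eps+h\}$ tend to $0$ in $L^p$. Also, $\tau_R<T$ has probability $o_R(1)$ as $R\to\infty$, uniformly over the processes considered. Apply It\^o's formula to $u_\eps$ along a realization of $m$, and let $\eps\to0$. This gives
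\[
\iint h\,dm_t\,dt\le\int_{|x|<R}u(t_0,x)\,\mu_0(dx)+o_R(1).
\]
Next, choose a finite-valued Borel map $\mathrm a(t,x)$ that maximizes $\Lc^a_{t,\nu_t}u_\eps+h$ up to $\eps$ on $\bar{\mathcal O}$, and use the strategy $\alpha_t=\mathrm a(t_l,X_{t_l})$. By uniform continuity on $\bar{\mathcal O}\times A$, the sampling error vanishes with the mesh. The same computation shows that the right side of \eqref{HB} is at least $\int_{|x|<R}u(t_0,x)\,\mu_0(dx)-o_R(1)$. Letting $R\to\infty$ proves \eqref{HB}.

\emph{Step II. Unfreezing the law.} We use an entropy argument, as in \cite{La2}. Choose strategies with $dt\,\Q^n_{(X_t,\alpha_t)}\to m_t\,dt$. Let $\nu^n_t$ and $\mu^n_t$ be the laws of $X_t$ under $\Q^n$ and $\P^n$. By Lemma \ref{L:Cpt} for the frozen coefficients, $\nu^n\to\nu$ uniformly in $\Wc_2$. By tightness and continuity of $b$,
\[
\eps_n:=\E^{\P^n}\int_{t_0}^T|b(t,X_t,\nu^n_t,\alpha_t)-b(t,X_t,\nu_t,\alpha_t)|^2dt\to0 .
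\]
Let $\mathsf H_n(t)$ be the relative entropy of $\P^n$ with respect to $\Q^n$ up to time $t$. Girsanov's theorem, uniqueness of $\Q^n$ and \ref{D} give
\[
\mathsf H_n(t)\le C\eps_n+C\int_{t_0}^t\|\mu^n_s-\nu^n_s\|_*^2\,ds .
\]
The squared Hellinger distance is at most the relative entropy. So, by the Cauchy--Schwarz inequality,
\[
\|\mu^n_t-\nu^n_t\|_*^2\le2\la(1+|x|)^2,\mu^n_t+\nu^n_t\ra\,\mathsf H_n(t)\le C\,\mathsf H_n(t).
\]
Gronwall's lemma gives $\mathsf H_n(T)\to0$, so $\P^n-\Q^n\to0$ in total variation. The trajectories $m^n_t=\P^n_{(X_t,\alpha_t)}$ therefore satisfy \eqref{Goal}.\qed

\end{document}
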